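\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{introtheorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NE}{\mathsf{NE}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\eps}{\varepsilon}

\title{One Source Survives Noise:\\
The Smoothed Complexity of Combinatorial Contracts\\ for Small Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a multi-agent combinatorial contract, a principal shares the reward of a project with agents
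whose costly actions she cannot see. Ezra, Feldman, Molina and Schlesinger showed that, already
for two agents, optimal contracts can be hard to compute for three separate reasons: the number
of critical contracts, the search among them, and the selection of the best equilibrium under a
fixed contract. We show that for any constant number of agents, only the last reason survives
inverse-polynomial random noise.

If the action costs are independently perturbed, then for \emph{every} monotone reward function,
polynomially many equilibrium selection queries give a $(1+\eps)$-approximate contract with high
probability. If each action also carries a small random additive reward, they identify the
optimal action profile exactly. Under both perturbations, finding the optimal profile and
selecting the best equilibrium are polynomial-time equivalent on each of the gross substitutes,
submodular, XOS, subadditive and supermodular classes.

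For supermodular rewards, where two agents admit no finite worst-case approximation unless
$\mathrm P=\mathrm{NP}$, cost noise alone gives an exact algorithm with expected polynomial
running time for any constant number of agents. Its analysis rests on an isolation lemma for
selection rules that need not maximize any objective. The remaining source of hardness is real:
for two agents with submodular rewards, no approximation scheme uses subexponentially many value
and demand queries, even under both perturbations.
\end{abstract}

\section{Introduction}

A principal who delegates a project to a team usually sees whether the project succeeded, but not
who did what~\cite{Hol82}. The \emph{combinatorial-action} model of D\"utting, Ezra, Feldman and
Kesselheim~\cite{DEFK21,DEFK25} turns this into a computational problem. There are $n$ agents who
own $m$ costly actions between them, and a monotone function $f$ gives the success probability
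$f(S)$ of each set $S$ of actions. The principal (she) promises each agent $i$ (he) a share
$\alpha_i$ of the reward and recommends a pure Nash equilibrium $S$ of the resulting game. The
\emph{Optimal Contract Problem} is to maximize her utility $(1-\sum_i\alpha_i)f(S)$.

With one agent, the problem can be solved exactly for gross substitutes and supermodular
rewards~\cite{DEFK21,DFG24,DDPP24}, and it has an FPTAS with demand queries for every monotone
reward~\cite{DEFK25}. Ezra, Feldman, Molina and Schlesinger~\cite{EFMS26} proved that all of this
fails once a second agent joins. They call the cheapest contract that incentivizes a profile its
\emph{critical contract}, and they separate three obstacles.
\begin{enumerate}
\item There may be too many critical contracts. For supermodular rewards this rules out every
finite approximation factor, unless $\mathrm P=\mathrm{NP}$.
\item Even a few critical contracts may be hard to find. For gross substitutes rewards there is no
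PTAS, even with an oracle for the best equilibrium under any given contract.
\item Finding that equilibrium, the \emph{Equilibrium Selection Problem}, may itself be hard. For
weighted matroid rank rewards it has no PTAS, unless $\mathrm P=\mathrm{NP}$.
\end{enumerate}
In the worst case, then, a principal who can solve the agents' game under any given contract may
still be unable to design a good contract. The first two constructions depend on exponentially
precise numbers, which the costs of real agents do not have. Other constructions, possibly with
other rewards, might have no such weakness. We therefore ask:

\begin{center}
\emph{Which sources of hardness remain for small teams when the instance is slightly random?}
\end{center}

Equilibrium selection remains, and once it is solved nothing else stands in the way, whatever the
monotone reward function.

\subsection{Our Framework}

We use smoothed analysis~\cite{ST04} in the bounded-density form of Beier and
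V\"ocking~\cite{BV06}. An adversary fixes the reward function and a distribution for each cost.
The costs are then drawn independently, and the algorithm must solve the instance that was drawn,
with exact equilibrium constraints. We say that the \emph{costs are smooth} if each $\ln c_j$ lies
in $[-\Lambda,\Lambda]$ and has density at most $\phi$. Multiplying arbitrary positive costs by
independent uniform factors in $[1,1+\rho]$ gives $\phi=O(1/\rho)$, and $\Lambda$ plays the role of
their bit length.

An instance is \emph{fully smooth} if, in addition, each action $j$ adds an independent
\emph{bonus} $\xi_j$ of density at most $\phi$ to the reward. An example is the reward
$(1-\rho)f(S)+\sum_{j\in S}\xi_j$ with $\xi_j$ uniform in $[0,\rho/m]$. All our upper bounds are
polynomial in $\phi$ for constant $n$, so $\rho$ may be any inverse polynomial.

\subsection{Our Results}

Table~\ref{tab:results} compares the worst case with the smoothed case.

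\paragraph{General Rewards (Reduction to Equilibrium Selection).}
Our main result removes the first two obstacles. It assumes nothing about the structure of the
reward or the number of critical contracts.

\begin{introtheorem}[Reduction; Theorem~\ref{thm:reduction}]
Fix a constant number of agents and any monotone reward. If the costs are smooth, then
$\poly(m,\phi,\Lambda,1/\eps,1/\eta)$ equilibrium selection queries give a $(1+\eps)$-approximate
contract with probability at least $1-\eta$. If the instance is fully smooth, then with the same
probability $\poly(m,\phi,\Lambda,1/\eta)$ queries give an optimal action profile, and $nb$ more
give its critical contract to $b$ bits.
\end{introtheorem}

The bonuses cannot be dropped from the exact statement (Proposition~\ref{prop:needle}). When they
are present, the reduction also runs in the other direction.

\begin{introtheorem}[Equivalence; Theorem~\ref{thm:equiv}]
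Fix a constant number of agents and a reward class closed under scaling and under adding additive
functions, possibly on new actions. On fully smooth instances, an optimal profile can be found in
smoothed polynomial time if and only if the Equilibrium Selection Problem can be solved in
smoothed polynomial time.
\end{introtheorem}

\paragraph{Supermodular Rewards (Exact Optimization).}
For complements we need no bonuses and no selection oracle, and the algorithm never errs.

\begin{introtheorem}[Supermodular rewards; Theorem~\ref{thm:super}]
For a constant number of agents with a supermodular reward and smooth costs, a deterministic
algorithm with value queries finds an optimal contract and equilibrium in expected time
$\poly(m,\phi,\Lambda)$.
\end{introtheorem}

For every $n$, the expected number of profiles that are the greatest equilibrium of some contract
is at most $(9m\phi\Lambda/n)^n$. Agents who do not interact at all can already produce $(m/n)^n$
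such profiles. Without noise, two agents can produce $2^{\Omega(\sqrt m)}$~\cite{EFMS26}.

\paragraph{Submodular Rewards (Hardness That Survives Noise).}
The third obstacle remains.

\begin{introtheorem}[No smoothed PTAS; Theorem~\ref{thm:hard}]
There is a constant $\eps_0>0$ such that a $(1+\eps_0)$-approximation for two agents with
submodular rewards requires $2^{\Omega(m)}$ value and demand queries, even on fully smooth
instances with $\phi=O(m)$ and $\Lambda=O(\log m)$.
\end{introtheorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{lllll}
\toprule
Reward class & Queries & Worst case~\cite{EFMS26} & Smooth costs & Fully smooth\\
\midrule
Supermodular & value & no finite factor & exact & exact\\
Monotone & value, selection & no PTAS & FPTAS, not exact & exact profile\\
Submodular & value, demand & no PTAS & no PTAS & no PTAS\\
\bottomrule
\end{tabular}
\caption{The Optimal Contract Problem for small teams. Algorithms work for every constant $n$, and
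lower bounds hold for $n=2$. The top worst-case entry assumes $\mathrm P\ne\mathrm{NP}$. The
algorithm in the first row runs in expected polynomial time; those in the second succeed with
high probability over the noise.}
\label{tab:results}
\end{table}

\subsection{Our Techniques}

\paragraph{General Rewards (Stability and Isolation).}
With one agent, a higher share never lowers the reward, so a geometric grid of shares contains a
near-optimal contract~\cite{DEFK21,DEFK25,DLL26}. With two agents, a good equilibrium may exist at
a single contract only. The gap lemmas of Beier and V\"ocking~\cite{BV06} give slack in a few
independent random constraints, whereas an equilibrium satisfies exponentially many constraints on
the same costs. A union bound over profiles is also too expensive.

We use one structural fact instead: a profile stays an equilibrium when its own actions become
cheaper and the others become dearer. So as one cost varies, the good profiles that contain this
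action cover a single ray of values, and those that omit it cover another. This holds however many
profiles and contracts there are. Tightening the costs one at a time then shows that some
near-optimal solution is strict enough to survive rounding to a grid. The bonuses separate the
best profile from all others, by an argument modeled on the isolation lemma of Mulmuley, Vazirani
and Vazirani~\cite{MVV87}. For the converse reduction we pin the contract with heavy independent
actions, a device taken from~\cite{EFMS26}.

\paragraph{Supermodular Rewards (Isolation without an Objective).}
Smoothed bounds on Pareto sets~\cite{RT09,MO12,BR15} count undominated solutions, and isolation
lemmas, including nonlinear ones~\cite{FH26}, concern the optimum of an objective. The greatest
equilibrium is instead given as a fixed point. We show that it is monotone in the sense of
Maskin~\cite{Mas99}, and that every rule with this property takes at most $(1+2\phi\delta)^m$
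values, in expectation, on a cube of radius $\delta$ around a random point. We encode each value by
a set of pivotal coordinates, each of which must fall in an interval of length $\delta$. This
encoding is in the spirit of the witnesses of Moitra and O'Donnell~\cite{MO12}.

\paragraph{Submodular Rewards (Planting a Strict Equilibrium).}
As in~\cite{EFMS26}, we hide an equilibrium by lowering a reference reward on the deviations from
it. Their loss affects a few sets and relies on exact indifference. We spread the loss smoothly
over a large neighborhood, as is common in lower bounds for submodular
maximization~\cite{FMV11}. The hidden equilibrium then withstands a constant relative change in
every cost.

\section{Model and Preliminaries}\label{sec:model}

Agent $i\in[n]$ owns a nonempty set $T_i$ of actions. These sets partition $T$, and $m=|T|$. For a
profile $S\subseteq T$ let $S_i=S\cap T_i$ and $S_{-i}=S\setminus T_i$. Action $j$ has cost
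$c_j>0$. For any vector $w$ we write $w(S)=\sum_{j\in S}w_j$. The reward $f:2^T\to[0,1]$ is
monotone, with $f(\emptyset)=0$.

\paragraph{Utilities and Equilibria.}
Under a contract $\alpha\in[0,1]^n$, agent $i$ receives $\alpha_if(S)-c(S_i)$ and the principal
receives $u_P(\alpha,S)=(1-\sum_i\alpha_i)f(S)$. For positive shares, give action $j\in T_i$ the
\emph{price} $p_j=c_j/\alpha_i$. Then $S$ is a pure Nash equilibrium exactly when
\begin{equation}\label{eq:ne}
p(S_i\setminus D)-p(D\setminus S_i)\le f(S)-f(D\cup S_{-i})
\qquad\text{for all $i$ and all }D\subseteq T_i .
\end{equation}
We work with log-costs $y_j=\ln c_j$ and log-prices $x_j=\ln p_j$. We write $x(\alpha)$ for the
log-prices under $\alpha$, and $\NE(x)$ for the set of profiles satisfying~\eqref{eq:ne}. This set
is nonempty, because it contains every maximizer of the potential $f(S)-p(S)$~\cite{DEFK25}.

Write $x'\succeq_S x$ if $x'_j\le x_j$ for $j\in S$ and $x'_j\ge x_j$ for $j\notin S$. A set
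$A\subseteq\R^T$ is \emph{$S$-monotone} if $x\in A$ and $x'\succeq_S x$ imply $x'\in A$.

\begin{observation}\label{obs:basic}
\textup{(i)} The set $\{x:S\in\NE(x)\}$ is $S$-monotone.
\textup{(ii)} A nonempty equilibrium has reward at least $\min_jp_j$.
\textup{(iii)} If $\alpha_i<\min_jc_j$, then the empty set is agent $i$'s only best response.
\end{observation}
\begin{proof}
For (i), moving to $x'\succeq_Sx$ cannot increase the left side of~\eqref{eq:ne}. For (ii), take
$D=\emptyset$ in~\eqref{eq:ne}. Part (iii) holds because $f\le1$.
\end{proof}

Let $s_S\in\{\pm1\}^T$ equal $1$ on $S$ and $-1$ elsewhere, and let $\delta\ge0$. We call $S$
\emph{$\delta$-strict} at $x$ if $S\in\NE(x+\delta s_S)$, and \emph{$\delta$-loose} at $x$ if
$S\in\NE(x-\delta s_S)$. By (i), this means that $S$ is an equilibrium at every $x'$, respectively
at some $x'$, with $\|x'-x\|_\infty\le\delta$.

\paragraph{Optimization Problems.}
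Let $\OPT$ be the largest value of $u_P(\alpha,S)$ over contracts $\alpha$ and their equilibria
$S$. An \emph{optimal profile} is the profile of a pair attaining $\OPT$. Agent $i$'s constraints
are linear in $\alpha_i$ and involve no other share. The contracts incentivizing $S$ therefore form
a box, whose least element is the \emph{critical contract} of $S$~\cite{EFMS26}. When
$\sum_i\alpha_i<1$, the principal prefers the equilibrium of largest reward. So we state the
Equilibrium Selection Problem as follows: given $x$, find $S\in\NE(x)$ maximizing $f(S)$.

\paragraph{Smoothed Instances.}
\begin{definition}\label{def:smooth}
Let $\phi,\Lambda\ge1$. The \emph{costs are smooth} if the $y_j$ are independent of each other and
of $f$, lie in $[-\Lambda,\Lambda]$, and have densities at most $\phi$. The instance is
\emph{fully smooth} if moreover $f(S)=f_0(S)+\xi(S)$, where $f_0$ is a fixed reward, the bonuses
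$\xi_j\in[0,b_j]$ are independent with densities at most $\phi$, and $f_0(T)+b(T)\le1$. For an
instance of equilibrium selection we use the same terms, with $x$ in place of $y$.
\end{definition}

By Observation~\ref{obs:basic}(iii), all shares in $[0,e^{-\Lambda})$ induce the same equilibria.
When we need prices for a zero share, we use those of the share $e^{-\Lambda-1}$.

An algorithm runs in \emph{smoothed polynomial time} if, given $\phi$, $\Lambda$ and $\eta>0$, it
takes time $\poly(m,\phi,\Lambda,1/\eta)$ and is correct with probability at least $1-\eta$ over
the instance and its own coins. It sees the realized instance, but not the distributions. As is
usual with continuous noise, we count exact operations on real numbers.

\paragraph{Reward Classes and Oracle Access.}
A reward is \emph{supermodular} if its marginals $f(S\cup\{j\})-f(S)$, $j\notin S$, are
nondecreasing in $S$, and \emph{submodular} if they are nonincreasing. A class of rewards is
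\emph{closed} if, together with $f$, it contains every reward of the form
$S\mapsto\theta f(S\cap T)+w(S)$, where $\theta\in(0,1]$ and $w\ge0$ is a vector on a superset of
$T$. The gross substitutes, submodular, XOS, subadditive and supermodular classes are closed, as
is the class of all monotone rewards. A \emph{value query} returns $f(S)$. A \emph{demand query}
returns a maximizer of $f(S)-p(S)$. A \emph{selection query} returns an equilibrium of largest
reward under a given contract, together with that reward.

\section{General Rewards: Reduction to Equilibrium Selection}\label{sec:general}

We prove the two parts of the following theorem in Sections~\ref{sec:stable}
and~\ref{sec:exact}, and the converse reduction in Section~\ref{sec:converse}.

\begin{theorem}\label{thm:reduction}
Let $\eps,\eta\in(0,1/2]$, and let the reward be any monotone function.
\begin{enumerate}
\item[\textup{(a)}] If the costs are smooth, then $(m\phi\Lambda/(\eps\eta))^{O(n)}$ selection
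queries, at contracts fixed in advance, give with probability at least $1-\eta$ a contract and an
equilibrium of utility at least $e^{-\eps}\OPT$.
\item[\textup{(b)}] If the instance is fully smooth, then $(m\phi\Lambda/\eta)^{O(n)}$ such
queries give an optimal profile with probability at least $1-\eta$. On the same event, $nb$
further adaptive queries give a contract that incentivizes this profile and is within $2^{-b}$ of
its critical contract in every coordinate.
\end{enumerate}
The running time is polynomial in $m$ and the number of queries.
\end{theorem}

\subsection{Stability of the Optimal Utility}\label{sec:stable}

The bound in the next lemma does not depend on how many of the sets $A_S$ are nonempty.

\begin{lemma}[Stability]\label{lem:stability}
For each $S\subseteq T$ let $A_S\subseteq\R^T$ be Borel and $S$-monotone. Let $y$ have independent
coordinates with densities at most $\phi$. For $\delta\in\R$ let $E_\delta$ be the event that
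$y+\delta s_S\in A_S$ for some $S$. Then for $\delta'<\delta$,
\[
\Pr[E_{\delta'}\setminus E_\delta]\le2m\phi(\delta-\delta').
\]
\end{lemma}

\begin{proof}
Identify $T$ with $[m]$. Define $F_k$ like $E_\delta$, but shift the first $k$ coordinates by
$\delta s_S$ and the others by $\delta's_S$. Then $F_0=E_{\delta'}$ and $F_m=E_\delta$. It
suffices to show that $\Pr[F_{k-1}\setminus F_k]\le2\phi(\delta-\delta')$ for each $k$.

Fix every coordinate of $y$ except $y_k$. For each $S$, the two events shift these coordinates in
the same way. Let $I_S$ be the set of values of the $k$th coordinate that complete the shifted
coordinates to a point of $A_S$. By $S$-monotonicity, $I_S$ is closed downward if $k\in S$ and
closed upward otherwise. Hence $I^-=\bigcup_{S\ni k}I_S$ is closed downward and
$I^+=\bigcup_{S\not\ni k}I_S$ is closed upward. The event $F_k$ says that $y_k+\delta\in I^-$ or
$y_k-\delta\in I^+$, and $F_{k-1}$ says the same with $\delta'$. So $F_{k-1}\setminus F_k$
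confines $y_k$ to two intervals, each of length at most $\delta-\delta'$.
\end{proof}

We apply the lemma to sets that already include the optimization over contracts. This is what
saves us a union bound over the contract space.

\begin{lemma}\label{lem:strict}
Let the costs be smooth and $\delta=(\eps\eta/(8m\phi\Lambda))^2$. With probability at least
$1-\eta$, either $\OPT=0$, or there are $\alpha\in(0,1]^n$ and a profile $S$ that is
$\delta$-strict at $x(\alpha)$ with $u_P(\alpha,S)\ge e^{-\eps}\OPT$.
\end{lemma}

\begin{proof}
Condition on $f$. For a threshold $t\ge0$, let $A_S$ be the set of log-cost vectors for which some
$\alpha\in(0,1]^n$ incentivizes $S$ with $u_P(\alpha,S)>t$. This set is semialgebraic in the
costs, hence Borel. It is $S$-monotone by Observation~\ref{obs:basic}(i), since $u_P$ does not
depend on the costs. Zero shares can be replaced by arbitrarily small positive ones, so $E_0$ is
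the event $\OPT>t$. The event $E_\delta$ says that some $\delta$-strict pair has utility above
$t$. Call $t$ \emph{bad} if $E_0\setminus E_\delta$ occurs. By Lemma~\ref{lem:stability}, this has
probability at most $2m\phi\delta$.

Consider the thresholds $0$ and $e^{-\ell\eps}$ for $1\le\ell\le L$, where
$L=\lceil(\Lambda+\ln(2/\delta))/\eps\rceil$. Their number is
\[
L+1\le\frac{\Lambda+2+\ln(2/\delta)}{\eps}\le\frac{4\Lambda}{\eps\sqrt\delta}.
\]
So one of them is bad with probability at most $8m\phi\Lambda\sqrt\delta/\eps=\eta$.

Suppose that none is bad and $\OPT>0$. The threshold $0$ gives a $\delta$-strict pair
$(\alpha,S)$ with positive utility. Then $\sum_i\alpha_i<1$, and $f(S)\ge e^{-\Lambda}$ by
Observation~\ref{obs:basic}(ii). The contract $e^{-\delta}\alpha$ still incentivizes $S$, so
\[
\OPT>(1-e^{-\delta})e^{-\Lambda}\ge\tfrac\delta2e^{-\Lambda}\ge e^{-L\eps}.
\]
Take the least $\ell$ with $e^{-\ell\eps}<\OPT$. Then $1\le\ell\le L$, and some $\delta$-strict
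pair has utility above $e^{-\ell\eps}\ge e^{-\eps}\OPT$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}(a)]
With $\delta$ as in Lemma~\ref{lem:strict}, let
$G=\{0\}\cup\{e^{-k\delta}:k=0,1,\dots,\lfloor\Lambda/\delta\rfloor\}$. Query every contract in
$G^n$ whose shares sum to less than $1$, and return the best pair. If none has positive utility,
return the zero contract and the empty profile. This is optimal when $\OPT=0$.

Otherwise, take $(\alpha,S)$ from Lemma~\ref{lem:strict} and round each share down to a power of
$e^{-\delta}$. Since $S$ is $\delta$-strict, it remains an equilibrium. Replacing shares below
$e^{-\Lambda}$ by zero does not change this. We obtain $g\in G^n$ with $g\le\alpha$ that
incentivizes $S$. The answer to the query at $g$ has utility at least
$u_P(g,S)\ge u_P(\alpha,S)\ge e^{-\eps}\OPT$.
\end{proof}

If each query returns an equilibrium with at least a $1/\beta$ fraction of the largest reward, the
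same proof gives utility at least $e^{-\eps}\OPT/\beta$.

\subsection{From Approximation to Exact Optimization}\label{sec:exact}

A bonus changes both the objective and the set of equilibria. The next lemma works because the two
effects point in the same direction.

\begin{lemma}[Isolation]\label{lem:isolation}
Let $f=f_0+\xi$ be as in Definition~\ref{def:smooth}, and let $\eps\in(0,1/2]$. Let
$\mathcal M\subseteq[0,1]\times\R^T$ be a fixed set of pairs $(w,x)$, semialgebraic in $w$ and the
prices. Define
\[
U(S)=\sup\{wf(S):(w,x)\in\mathcal M,\ S\in\NE(x)\},\qquad\sup\emptyset=0 .
\]
With probability at least $1-4m\phi\eps$, at most one profile $S$ satisfies both $U(S)>0$ and
$U(S)\ge e^{-\eps}\max_{S'}U(S')$.
\end{lemma}

\begin{proof}
Fix an action $j$ and all bonuses except $\xi_j$. Let $U^+=\max_{S\ni j}U(S)$ and
$U^-=\max_{S\not\ni j}U(S)$. Call $j$ \emph{ambiguous} if both are positive and
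$U^+/U^-\in[e^{-\eps},e^{\eps}]$. If two profiles satisfy the conditions of the lemma, then any
action on which they differ is ambiguous.

Raising $\xi_j$ by $t$ affects~\eqref{eq:ne} exactly as subtracting $t$ from $p_j$ does. An
equilibrium containing $j$ therefore remains one, and since $f\le1$ its reward grows by a factor
of at least $1+t$. An equilibrium omitting $j$ after the change was one before it, with the same
reward. So $U^+$ grows by a factor of at least $1+t$, and $U^-$ does not grow. If $j$ is ambiguous
at both values, then $1+t\le e^{2\eps}$, and hence $t\le4\eps$. Thus $j$ is ambiguous with
probability at most $4\phi\eps$. Now sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}(b)]
Run the algorithm of part (a) with $\eps=\eta/(8m\phi)$ and failure probability $\eta/2$. Let
$(g,S)$ be its output. Conditioning on the costs, apply Lemma~\ref{lem:isolation} to
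\[
\mathcal M=\Big\{\Big(1-\sum_i\alpha_i,\ x(\alpha)\Big):\alpha\in(0,1]^n,\ \sum_i\alpha_i\le1\Big\}.
\]
Then $\max U=\OPT$, and $U(S')\ge u_P(\alpha,S')$ whenever $\alpha$ incentivizes $S'$. Both
guarantees hold with probability at least $1-\eta$. If $\OPT=0$, the output is already optimal.
Otherwise, every pair of utility at least $e^{-\eps}\OPT$ has the same profile, so $S$ is the
optimal profile.

Let $\alpha^*\le g$ be the critical contract of $S$. Replace $g_i$ by some $t\le g_i$ and make a
selection query. If $t<\alpha_i^*$, then $S$ is not an equilibrium and is not returned. If
$t\ge\alpha^*_i$, then $S$ is an equilibrium, so the answer has utility at least
$u_P(g,S)\ge e^{-\eps}\OPT$ and must be $S$. Binary search therefore locates each $\alpha_i^*$
from above to within $2^{-b}$ with $b$ queries.
\end{proof}

Exactness requires the bonuses, as we prove in Appendix~\ref{app:needle}.

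\begin{proposition}\label{prop:needle}
For two agents with monotone rewards and smooth costs, with $\phi=O(1)$ and $\Lambda=O(m)$,
finding an optimal profile with probability $2/3$ requires $2^{\Omega(m)}$ value and selection
queries.
\end{proposition}

\subsection{The Converse Reduction}\label{sec:converse}

\begin{theorem}\label{thm:equiv}
Fix a constant $n$ and a closed class of rewards, accessed by value queries or by value and demand
queries. On fully smooth $n$-agent instances with $f_0$ in this class, an optimal profile can be
found in smoothed polynomial time if and only if the Equilibrium Selection Problem can be solved
in smoothed polynomial time.
\end{theorem}

We first show that the best equilibrium is unlikely to change when the prices move slightly.

\begin{lemma}\label{lem:local}
For $\eta\in(0,1/2]$ there is $\delta=1/\poly(m,\phi,\Lambda,1/\eta)$ such that, with probability
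at least $1-\eta/2$, a fully smooth selection instance has a $\delta$-strict equilibrium $S^\circ$
whose reward exceeds that of every other $\delta$-loose profile.
\end{lemma}

\begin{proof}
Let $\eps=\eta/(16m\phi)$, $L=\lceil(\Lambda+1)/\eps\rceil$ and $\delta=\eta/(16m\phi(L+2))$.
Condition on $f$. For each threshold $t\in\{0\}\cup\{e^{-\ell\eps}:0\le\ell\le L\}$, apply
Lemma~\ref{lem:stability} to $x$ with $\delta'=-\delta$, taking $A_S=\{x':S\in\NE(x')\}$ if
$f(S)\ge t$ and $A_S=\emptyset$ otherwise. With probability at least $1-\eta/4$, each threshold
reached by a $\delta$-loose profile is also reached by a $\delta$-strict one. Conditioning on $x$
instead, apply Lemma~\ref{lem:isolation} to $\mathcal M=\{(1,x'):\|x'-x\|_\infty\le\delta\}$. This
also fails with probability at most $\eta/4$.

Suppose that both events hold, and let $R$ be the largest reward of a $\delta$-loose profile. If
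$R=0$, then $\emptyset$ is the only $\delta$-loose profile by Observation~\ref{obs:basic}(ii), and
the threshold $0$ shows that it is $\delta$-strict. Otherwise $R\ge e^{-\Lambda-1}$ by the same
observation, so some $\delta$-strict $S^\circ$ has reward at least $e^{-\eps}R$. By isolation,
every other $\delta$-loose profile has reward below $e^{-\eps}R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Suppose that selection can be solved in smoothed polynomial time. To find the optimal profile,
Theorem~\ref{thm:reduction}(b) makes polynomially many queries at contracts fixed in advance. Each
is a fully smooth selection instance with parameters $\phi$ and $2\Lambda+1$. We solve each with a
sufficiently small inverse-polynomial failure probability and take a union bound.

Conversely, take a fully smooth selection instance $(f,x)$, with $\delta$ and $S^\circ$ as in
Lemma~\ref{lem:local}. Then $S^\circ$ is the answer we seek. Put $a=1/(5n)$ and
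$\theta=a\delta/10$. Give each agent $i$ a new action $h_i$, with weight $w_i$ and cost $c'_{h_i}$
given by
\[
w_i=\frac{1+z_i}{2n},\qquad c'_{h_i}=\frac{a\,e^{z'_i}}{2n},
\]
where the $z_i$ and $z'_i$ are independent and uniform in $[0,\delta/10]$. An old action $j$ costs
$c'_j=\theta ae^{x_j}$, and the reward is
\[
f'(S)=\theta f(S\cap T)+\sum_{i:\,h_i\in S}w_i\le1 .
\]
This instance is fully smooth with polynomial parameters, its base reward lies in the class, and
one query to $f$ answers a query of the same kind to $f'$.

The new game splits into two parts. Under a contract $\alpha$, agent $i$ is willing to take $h_i$
exactly when $\alpha_i\ge a_i$, where $a_i=c'_{h_i}/w_i\in[ae^{-\delta/10},ae^{\delta/10}]$. On the
old actions, the agents play the original game with agent $i$'s prices multiplied by
$a/\alpha_i$. Note that $a_i\le1/(4n)$, and write $A=\sum_ia_i\le1/4$ and
$W=\sum_iw_i\in[1/2,1]$. Since $S^\circ$ is $\delta$-strict, the contract $(a_1,\dots,a_n)$
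incentivizes $S^\circ$ together with all new actions. The new optimum is therefore at least
\begin{equation}\label{eq:bench}
(1-A)\big(W+\theta f(S^\circ)\big).
\end{equation}
If the set $I$ of agents who omit their new action is nonempty, the utility is at most
\[
\Big(1-A+\sum_{i\in I}a_i\Big)\Big(W-\sum_{i\in I}w_i\Big)+\theta
\le(1-A)W-|I|\Big(\frac3{8n}-\frac1{4n}\Big)+\theta<(1-A)W .
\]
So an optimal pair uses all new actions, and its contract satisfies $\alpha_i\ge a_i$. Let $S$ be
its set of old actions and $t=\sum_i(\alpha_i-a_i)\ge0$. Its utility $(1-A-t)(W+\theta f(S))$ is
at least~\eqref{eq:bench}, which gives both $f(S)\ge f(S^\circ)$ and $tW\le\theta$. Hence
\[
e^{-\delta/10}\le\alpha_i/a\le e^{\delta/10}+\delta/5\le e^\delta ,
\]
and $S$ is $\delta$-loose at $x$. By Lemma~\ref{lem:local}, $S=S^\circ$. One call to the contract
algorithm, with failure probability $\eta/2$, thus solves the selection instance.
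\end{proof}

\section{Complements: Supermodular Rewards}\label{sec:super}

For a supermodular reward, every contract has a greatest equilibrium $S^+$ under inclusion, and it
has the largest reward~\cite{Top79,EFMS26}.

\begin{theorem}\label{thm:super}
Let the reward be supermodular and the costs smooth. The expected number of distinct profiles
$S^+(\alpha)$, $\alpha\in[0,1]^n$, is at most $(9m\phi\Lambda/n)^n$. For constant $n$, a
deterministic algorithm with value queries finds an optimal contract and equilibrium for every
realization of the costs, in expected time $\poly(m,\phi,\Lambda)$.
\end{theorem}

Section~\ref{sec:consistent} proves the counting bound for a general family of selection rules.
Section~\ref{sec:greatest} shows that $S^+$ belongs to this family and gives the algorithm.

\subsection{Isolation without an Objective}\label{sec:consistent}

\begin{definition}
A Borel map $\sigma:\R^T\to2^T$ is \emph{consistent} if $\sigma(x)=S$ and $x'\succeq_Sx$ imply
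$\sigma(x')=S$.
\end{definition}

This is Maskin monotonicity~\cite{Mas99} for yes-or-no allocations. One example, for any reward,
is the potential maximizer with ties broken by a fixed order. For $\delta>0$ let
$W_\delta(x)=\{\sigma(x'):\|x'-x\|_\infty\le\delta\}$. For a number $M$ and sets
$I\subseteq J\subseteq T$, let $x^{J,I}$ be the vector that equals $-M$ on $I$, equals $M$ on
$J\setminus I$, and agrees with $x$ outside $J$.

\begin{lemma}[Pivots]\label{lem:pivot}
Let $\sigma$ be consistent. Let $x$ have independent coordinates in $[-M+\delta,M-\delta]$ with
densities at most $\phi$. One can assign a \emph{pivot set} $J(S)\subseteq T$ to every
$S\in W_\delta(x)$ so that
\begin{enumerate}
\item[\textup{(i)}] $S=\sigma(x^{J,\,S\cap J})$ for $J=J(S)$; and
\item[\textup{(ii)}] the expected number of $S\in W_\delta(x)$ with $|J(S)|=k$ is at most
$\binom mk(2\phi\delta)^k$.
\end{enumerate}
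In particular, $\E|W_\delta(x)|\le(1+2\phi\delta)^m$.
\end{lemma}

\begin{proof}
Identify $T$ with $[m]$. Let $S\in W_\delta(x)$ and $s=s_S$. Start from $z=x-\delta s$, where
$\sigma(z)=S$ by consistency. For $j=1,\dots,m$ in turn, reset $z_j$ to $x_j$ if this keeps
$\sigma(z)=S$. If it does not, put $j$ in $J(S)$ and set $z_j=-Ms_j$, which keeps $\sigma(z)=S$ by
consistency. The final vector proves (i).

For (ii), fix $I\subseteq J$ with $|J|=k$, and condition on the coordinates of $x$ outside $J$. By
(i), the only profile that can have pivot set $J$ and meet it in $I$ is $S=\sigma(x^{J,I})$. This
profile is now fixed, and so is $s=s_S$. Suppose that $S\in W_\delta(x)$ and $J(S)=J$. When the
procedure reaches $j\in J$, the other coordinates of $z$ are
\[
z_l=x_l\ \ (l<j,\ l\notin J),\qquad z_l=-Ms_l\ \ (l<j,\ l\in J),\qquad
z_l=x_l-\delta s_l\ \ (l>j).
\]
Apart from the conditioning, these expressions depend only on the $x_l$ with $l\in J$ and $l>j$.
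Given them, the values of $z_j$ with $\sigma(z)=S$ form a ray (possibly empty or all of $\R$), by
consistency. Since $j$ is a pivot, this ray contains $x_j-\delta s_j$ but not $x_j$. So $x_j$ lies
in an interval of length at most $\delta$ that is determined by the later coordinates of $J$.

Revealing the coordinates of $J$ in decreasing order shows that all $k$ conditions hold with
probability at most $(\phi\delta)^k$. There are $\binom mk2^k$ pairs $(J,I)$, which proves (ii).
Summing over $k$ gives the last claim.
\end{proof}

\begin{theorem}\label{thm:consistent}
Let $\sigma$ be a fixed consistent rule and let the costs be smooth. Let $K$ be the number of
distinct profiles $\sigma(x(\alpha))$ for $\alpha\in[e^{-\Lambda-1},1]^n$.
\begin{enumerate}
\item[\textup{(a)}] For every $n$, $\E K\le(9m\phi\Lambda/n)^n$.
\item[\textup{(b)}] For constant $n$ and any constant $r\ge1$, $\E[K^r]\le\poly(m,\phi,\Lambda)$.
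\item[\textup{(c)}] For constant $n$, $\poly(m,\phi,\Lambda,1/\eta)$ evaluations of $\sigma$, at
suitable points of $\R^T$, return all $K$ profiles with probability at least $1-\eta$.
\end{enumerate}
\end{theorem}

\begin{proof}
The log-shares range over a cube of side $\Lambda+1\le2\Lambda$. Cover it by
$N=\lceil\Lambda/\delta\rceil^n$ cubes of radius $\delta$ centered inside it, and let
$x^1,\dots,x^N$ be the log-prices at their centers. Each $x^t$ is a fixed translate of $y$, so
Lemma~\ref{lem:pivot} applies to it with $M=2\Lambda+1+\delta$. Every profile counted by $K$ lies
in some $W_\delta(x^t)$.

For (a), take $\delta=n/(2m\phi)$. Since $m\ge n$, we have $N\le(3m\phi\Lambda/n)^n$. Also
$(1+2\phi\delta)^m\le e^n$, and $3e<9$.

For (b), let $k^*$ be the largest size of a pivot set at a given center $x^t$. Part (i) of the
lemma gives $|W_\delta(x^t)|\le(2m+1)^{k^*}$, and part (ii) gives $\Pr[k^*=k]\le(2m\phi\delta)^k$.
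With $\delta=1/(4m\phi(2m+1)^r)$ we get $\E[|W_\delta(x^t)|^r]\le\sum_{k\ge0}2^{-k}=2$.
Minkowski's inequality yields $\E[K^r]\le2N^r$.

For (c), take $\delta=\eta/(4m\phi\Lambda)^{n+1}$ and evaluate $\sigma$ at $(x^t)^{J,I}$ for all
$t$ and all $I\subseteq J$ with $|J|\le n$. A profile is missed only if some pivot set has more
than $n$ elements. This has probability at most
\[
N\sum_{k>n}(2m\phi\delta)^k\le(2\Lambda/\delta)^n\cdot2(2m\phi\delta)^{n+1}\le\eta .\qedhere
\]
\end{proof}

\subsection{Enumerating the Greatest Equilibria}\label{sec:greatest}

Call $R$ \emph{self-supporting} at prices $p$ if $f(R)-f(R\setminus D)\ge p(D)$ for all $i$ and
all $D\subseteq R_i$. In words, no agent gains by only dropping actions.

\begin{lemma}\label{lem:greatest}
For a supermodular reward, $S^+$ is the greatest self-supporting profile, and the rule
$x\mapsto S^+(x)$ is consistent.
\end{lemma}

\begin{proof}
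We first show that if $R$ is self-supporting at $p$, if $R'$ is self-supporting at $p'$, and if
$p'\ge p$ outside $R$, then $V=R\cup R'$ is self-supporting at $p$. Split $D\subseteq V_i$ into
$D_1=D\setminus R\subseteq R'$ and $D_2=D\cap R$. Since $V\supseteq R'$ and
$V\setminus D_1\supseteq R$, supermodularity gives
\begin{align*}
f(V)-f(V\setminus D_1)&\ge f(R')-f(R'\setminus D_1)\ge p'(D_1)\ge p(D_1),\\
f(V\setminus D_1)-f(V\setminus D)&\ge f(R)-f(R\setminus D_2)\ge p(D_2).
\end{align*}
Adding the two lines proves the claim.

Taking $p'=p$ shows that a greatest self-supporting profile $S$ exists. It contains every
equilibrium, since equilibria are self-supporting. To see that $S$ is an equilibrium, let $D$
maximize the supermodular function $u(X)=f(X\cup S_{-i})-p(X)$ over $X\subseteq T_i$. As
$u(S_i)\ge u(S_i\cap D)$, the set $S_i\cup D$ is also a maximizer. Then $S\cup D$ is
self-supporting, for agent $i$ by optimality and for the others by supermodularity. So
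$D\subseteq S_i$, and $S_i$ is a best response. Thus $S=S^+$.

Finally, let $S=S^+(x)$, $x'\succeq_Sx$ and $S'=S^+(x')$. Observation~\ref{obs:basic}(i) gives
$S\subseteq S'$. By the claim, $S\cup S'$ is self-supporting at $x$, so $S'\subseteq S$.
\end{proof}

The enumeration below keeps a list of known critical shares for each agent and probes just below
them, as in~\cite[Section~3.3]{EFMS26}. The running time there is stated in terms of all critical
contracts and a bit length, whereas we control only the greatest equilibria. We therefore give a
direct version for constant $n$.

\begin{proof}[Proof of Theorem~\ref{thm:super}]
Let $K$ be the number of greatest equilibria over $[0,1]^n$. By Observation~\ref{obs:basic}(iii)
and Lemma~\ref{lem:greatest}, Theorem~\ref{thm:consistent} applies to $K$. Its part (a) gives the
counting bound.

For a profile $R$, let
\[
a_i(R)=\max_{\emptyset\ne D\subseteq R_i}\frac{c(D)}{f(R)-f(R\setminus D)}\in(0,\infty],
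\qquad\text{and }a_i(R)=0\text{ if }R_i=\emptyset .
\]
Then $S^+(\alpha)$ is the greatest $R$ with $a(R)\le\alpha$. If $S=S^+(\alpha)$, it follows that
$S=S^+(a(S))$, so $a(S)$ is the critical contract of $S$. For $q\in(0,1]^n$, let $S^<(q)$ be the
greatest $R$ with $a_i(R)<q_i$ for all $i$. It equals $S^+((1-t)q)$ for all small $t>0$.

\smallskip\noindent\textbf{The algorithm.}
Keep a list $\mathcal L$ of profiles, initially empty. Let $Q_i$ consist of $1$ and the positive
values $a_i(S)$ for $S\in\mathcal L$. As long as some $q\in\prod_iQ_i$ has not been processed, add
$S^<(q)$ to $\mathcal L$. At the end, return the best pair $(a(S),S)$ with $S\in\mathcal L$. At
most $(K+1)^n$ points $q$ are processed.

\smallskip\noindent\textbf{Correctness.}
It suffices to show that $S^+(\beta)\in\mathcal L$ for every $\beta\in[0,1)^n$, since some such
contract is optimal. Let $q_i$ be the least element of the final $Q_i$ that exceeds $\beta_i$, and
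let $S=S^<(q)\in\mathcal L$. Since $\beta_i<q_i$ for all $i$, we have $S^+(\beta)\subseteq S$.
Each $a_i(S)$ is zero or an element of $Q_i$ below $q_i$, so $a(S)\le\beta$ and
$S\subseteq S^+(\beta)$.

\smallskip\noindent\textbf{Implementation.}
For a profile $S$, an agent $i$ and $t\ge0$, the function
$g_t(D)=t(f(S)-f(S\setminus D))-c(D)$ is submodular on the subsets of $S_i$. Its least and
greatest minimizers can be found in strongly polynomial time~\cite{Sch00}.

To compute $R=S^<(q)$, start from $S=T$. While the greatest minimizer of $g_{q_i}$ is nonempty for
some agent $i$, delete it from $S$. If $R\subseteq S$ and $D\subseteq S_i$ meets $R$, then
supermodularity gives
\[
g_{q_i}(D)-g_{q_i}(D\setminus R)\ge q_i\big(f(R)-f(R\setminus D)\big)-c(D\cap R)>0 .
\]
So no action of $R$ is ever deleted. After at most $m$ deletions we have $a_i(S)<q_i$ for all $i$,
and hence $S=R$.

To compute $a_i(S)$, start from $t=0$. While the least minimizer $D$ of $g_t$ is nonempty, raise
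$t$ to $c(D)/(f(S)-f(S\setminus D))$. This never exceeds $a_i(S)$, and it stops exactly there. Let
$D'$ be the least minimizer at the new value $t'$. From $g_t(D\cup D')\ge g_t(D)$ and the
monotonicity of $f$ we get $g_{t'}(D\cup D')\ge g_{t'}(D)$. Submodularity then gives
$g_{t'}(D\cap D')\le g_{t'}(D')$, so $D'\subseteq D$. Also $D'\ne D$, because
$g_{t'}(D)=0=g_{t'}(\emptyset)$. There are thus at most $m$ steps.

The total time is polynomial in $m$ and $(K+1)^n$. Its expectation is $\poly(m,\phi,\Lambda)$ by
Theorem~\ref{thm:consistent}(b).
\end{proof}

\section{Substitutes: Hardness That Survives Noise}\label{sec:hard}

\begin{theorem}\label{thm:hard}
There is a constant $\eps_0>0$ such that the following holds for all large even $m$. For every
randomized algorithm making at most $Q$ value and demand queries, there is a fully smooth
two-agent instance with a submodular reward, $\phi=O(m)$ and $\Lambda=O(\log m)$, on which the
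algorithm outputs a $(1+\eps_0)$-approximate contract and equilibrium with probability at most
$(Q+1)2^{-\Omega(m)}$. The same holds without bonuses, for smooth costs with $\phi=O(1)$.
\end{theorem}

By the approximate form of Theorem~\ref{thm:reduction}(a), the Equilibrium Selection Problem for
two agents with submodular rewards then has no smoothed PTAS with these queries either.

\paragraph{Proof overview.}
Up to the bonuses, the reference reward depends only on how many actions each agent takes. We
choose a random profile $H$ of the optimal size. Whenever one agent plays close to his part of
$H$, we lower the reward in proportion to the other agent's distance from $H$. This makes $H$
cheaper to incentivize, and a fixed query almost never notices.

\begin{proof}
Each agent has $k=m/2$ actions. Put $\kappa=1/50$ and $\gamma=1/20$. We will choose a small
constant $\lambda\in(0,1]$, and then a much smaller constant $\rho\le\lambda/2$. Constants hidden
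in $O(\cdot)$ depend on neither until the last paragraph. Fix any costs
$c_j\in[\gamma/k,(1+\rho)\gamma/k]$ and bonuses $\xi_j\in[0,\rho/k]$. The rewards below lie in
$[0,2]$; halving all rewards and costs normalizes them.

\smallskip\noindent\textbf{The reference instance.}
For a profile $S$ let $z_i=|S_i|/k$, and define $f_\star(S)=F(z)+\xi(S)$, where
\[
F(z)=\sum_{i=1}^2\Big(z_i-\frac{z_i^2}2\Big)+\kappa(2z_1+2z_2-z_1z_2),\qquad
F_i(z)=\frac{\partial F}{\partial z_i}=1-z_i+\kappa(2-z_{3-i}).
\]
Here $\kappa\le F_i\le1+2\kappa$. As a set function, $F$ has marginals at least $\kappa/k$ and
second differences at most $-\kappa/k^2$.

Let $U(z)=(1-\gamma/F_1(z)-\gamma/F_2(z))F(z)$. If some $z_i=0$, then $U(z)\le F(z)\le0.54$. If
some $z_i=1$, then $F_i(z)\le2\kappa<\gamma$ and $U(z)\le0$. Also $U(1/2,1/2)\ge0.6$. So $U$
attains its maximum $U^*\ge0.6$ over $[0,1]^2$ at an interior point $z^*$.

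In an equilibrium with $z_i>0$, dropping one of agent $i$'s actions loses at most
$(F_i(z)+\rho+1/k)/k$ in reward. Hence $\alpha_i\ge\gamma/F_i(z)-O(\rho+1/k)$. If some $z_i=0$,
the reward is at most $0.54+2\rho$. It follows that
\begin{equation}\label{eq:ref}
\OPT(f_\star)\le U^*+O(\rho+1/k).
\end{equation}

\smallskip\noindent\textbf{The hidden instance.}
Let $H_i$ be a uniformly random subset of $T_i$ of size $\lfloor z_i^*k\rfloor$. Put
$H=H_1\cup H_2$, $h_i=|H_i|/k$ and $d_i=|S_i\triangle H_i|/k$. Let
$r=\frac12\min_i\min\{z_i^*,1-z_i^*\}$ and $\chi(d)=(\max\{0,1-d/r\})^2$. Define
\[
f_H(S)=f_\star(S)-\lambda B(d_1,d_2),\qquad B(d_1,d_2)=d_1\chi(d_2)+d_2\chi(d_1)\ge0 .
\]
Adding an action $j$ moves $(d_1,d_2)$ by a vector of length $1/k$ that depends on $j$ but not on
$S$. The gradient of $B$ is bounded and Lipschitz on $[0,1]^2$. So, as a set function, $B$ has
marginals $O(1/k)$ and second differences $O(1/k^2)$ in absolute value. For a small enough
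constant $\lambda$, both $F-\lambda B$ and $f_H$ are therefore monotone and submodular. They
vanish at $\emptyset$, where $d_i=h_i\ge r$ for large $k$.

Let $\mu_i=F_i(h)$ and $\alpha_i=(1+\rho)\gamma/(\mu_i+\lambda)$. We claim that $\alpha$
incentivizes $H$. If only agent $i$ deviates, then $B=d_i$. Suppose that he drops $u$ actions and
adds $v$. By the concavity of $F$ in $z_i$, the reward changes by at most
$(v(\mu_i+\rho-\lambda)-u(\mu_i+\lambda))/k$. His cost changes by at least
$\gamma(v-(1+\rho)u)/k$. In his utility the terms with $u$ cancel, and his gain is at most
\[
\frac vk\big(\alpha_i(\mu_i+\rho-\lambda)-\gamma\big)\le\frac vk(\alpha_i\mu_i-\gamma)\le0 ,
\]
where the last step uses $\rho\mu_i\le\lambda$. This proves the claim. Now
$\gamma/(\mu_i+\lambda)\le\gamma/\mu_i-\gamma\lambda/4$, and $f_H(H)\ge F(h)\ge1/2$ for large $k$.
Therefore
\[
\OPT(f_H)\ge U^*+\gamma\lambda/4-O(\rho+1/k).
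\]
Comparing with~\eqref{eq:ref}, for a small constant $\rho$ and large $k$ there is a constant
$\eps_0>0$ with $\OPT(f_H)>(1+\eps_0)\OPT(f_\star)$, for all $H$, $c$ and $\xi$.

\smallskip\noindent\textbf{Queries.}
For a fixed profile $S$, each action of agent $i$ lies in $S_i\triangle H_i$ with probability
$h_i$ or $1-h_i$. So $\E d_i\ge2r-1/k$. By Hoeffding's inequality for sampling without
replacement~\cite{Hoe63}, both $d_i$ are at least $r$, and hence $f_H(S)=f_\star(S)$, except with
probability $2^{-\Omega(k)}$.

Let demand queries break ties by a fixed order. Fix the algorithm's coins, run it on $f_\star$,
and let $(\alpha,S)$ be its output. Record the set in each value query and the answer to each
demand query. If $S$ is not an equilibrium under $f_\star$, also record a profile reached by a
profitable deviation. Except with probability $(Q+1)2^{-\Omega(k)}$ over $H$, the two rewards
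agree on all recorded sets. Since $f_H\le f_\star$, the run on $f_H$ is then identical. If a
deviation was recorded, it is still profitable under $f_H$. If not, the output has utility at most
$\OPT(f_\star)$. In either case the algorithm fails.

Finally, draw the log-costs and the bonuses uniformly from their ranges, or set $\xi=0$ for the
last assertion. This gives the stated $\phi$ and $\Lambda$. Averaging over the noise and the
coins, we find one $H$ for which the success probability is at most $(Q+1)2^{-\Omega(m)}$.
\end{proof}

\appendix
\section{Proof of Proposition~\ref{prop:needle}}\label{app:needle}

Each agent owns a copy of $[2k]$, and agent $1$ also owns an action $a$. An \emph{address} is a
$k$-subset $Y\subseteq[2k]$, and $\widehat Y$ is the union of its two copies. Let
$N=\binom{2k}k$ and $h=0.08/N$, with $k$ large. Give the addresses distinct levels
$\mu_Y\in\{0.4+\ell h:0\le\ell<N\}$. Mark each address independently with probability $h^{1/3}$.
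At a profile $S\supseteq\widehat Y$, address $Y$ is worth
\[
1-\mu_Y\ \text{ if }a\in S,\qquad
1-2\mu_Y-\tfrac h2\,\mathbf 1[Y\text{ is marked}]\ \text{ if }a\notin S .
\]
Let $f(S)$ be the largest such value, or $0$ if $S$ contains no $\widehat Y$. This reward is
monotone. Draw $c_a$ log-uniformly from $[0.18,0.21]$, and every other cost log-uniformly from
$[h/(400k),h/(200k)]$. Then $\phi=O(1)$ and $\Lambda=O(m)$.

Costs are positive, so every nonempty equilibrium has the form $\widehat Y$ or
$\widehat Y\cup\{a\}$. No unilateral deviation from such a profile contains an address other than
$Y$. The empty profile is always an equilibrium.

\paragraph{The optimum is marked.}
Profiles without $a$ give utility at most $0.2$. For an unmarked $Y$ of level $\mu$, the profile
$\widehat Y\cup\{a\}$ needs $\alpha_1\ge c_a/\mu$, so its utility is at most
\[
(1-c_a/\mu)(1-\mu)=(1-\sqrt{c_a})^2-(\mu-\sqrt{c_a})^2/\mu\le(1-\sqrt{c_a})^2 .
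\]
At least $1/(5\sqrt h)$ levels satisfy $|\mu-\sqrt{c_a}|\le\sqrt h/5$, so with probability
$1-o(1)$ one of them belongs to a marked address $Y$. The shares $\alpha_1=c_a/(\mu+h/2)$ and
$\alpha_2=h/100$ incentivize $\widehat Y\cup\{a\}$: agent $1$ is indifferent about $a$, and both
agents have nonnegative utility. The principal receives at least
\[
(1-\sqrt{c_a})^2-\frac h{10}+\frac{(1-\mu)\,c_a\,h/2}{\mu(\mu+h/2)}-\frac h{100}
\ge(1-\sqrt{c_a})^2+0.07h>0.2 .
\]
Thus, with probability $1-o(1)$, every optimal profile has a marked address.

\paragraph{Marks are hard to find.}
Fix the costs and the algorithm's coins, and run it on the instance without marks. Marks only
lower rewards. So the answer to a value query is unchanged unless its maximizing address is
marked. The answer to a selection query remains an equilibrium, with the same reward, unless its
address is marked. Marks create no new equilibrium of the form $\widehat Y$. They create one of
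the form $\widehat Y\cup\{a\}$ only if $\mu_Y<c_a/\alpha_1\le\mu_Y+h/2$, which holds for at most
one $Y$. Distinct equilibria have distinct rewards, so there are no ties to break.

A run with $Q$ queries and its output therefore single out at most $2Q+1$ addresses. If none of
them is marked, the run on the marked instance is identical, and its output is not a profile
$\widehat Y\cup\{a\}$ with $Y$ marked. The success probability is thus at most
$(2Q+1)h^{1/3}+o(1)$ on average over the marks, and hence for some fixed set of marks. Success
with probability $2/3$ requires $Q=\Omega(h^{-1/3})=2^{\Omega(m)}$. \qed

\begin{thebibliography}{99}\small

\bibitem{BV06} R.~Beier and B.~V\"ocking. Typical properties of winners and losers in discrete
optimization. \emph{SIAM J. Comput.}, 35(4), 2006.

\bibitem{BR15} T.~Brunsch and H.~R\"oglin. Improved smoothed analysis of multiobjective
optimization. \emph{J. ACM}, 62(1), 2015.

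\bibitem{DLL26} X.~Deng, H.~Li, and C.~Liu. Approximating combinatorial contracts with arbitrary
costs. arXiv:2609.35803, 2026.

\bibitem{DDPP24} R.~Deo-Campo Vuong, S.~Dughmi, N.~Patel, and A.~Prasad. On supermodular contracts
and dense subgraphs. In \emph{SODA}, 2024.

\bibitem{DEFK21} P.~D\"utting, T.~Ezra, M.~Feldman, and T.~Kesselheim. Combinatorial contracts. In
\emph{FOCS}, 2021.

\bibitem{DEFK25} P.~D\"utting, T.~Ezra, M.~Feldman, and T.~Kesselheim. Multi-agent combinatorial
contracts. In \emph{SODA}, 2025.

\bibitem{DFG24} P.~D\"utting, M.~Feldman, and Y.~Gal-Tzur. Combinatorial contracts beyond gross
substitutes. In \emph{SODA}, 2024.

\bibitem{EFMS26} T.~Ezra, M.~Feldman, M.~Molina, and M.~Schlesinger. Sources of complexity in
multi-agent combinatorial contracts. arXiv:2611.41397, 2026.

\bibitem{FH26} V.~Faber and D.~G.~Harris. The singleton hypergraph is extremal for the Isolation
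Lemma. arXiv:2607.06171, 2026.

\bibitem{FMV11} U.~Feige, V.~S.~Mirrokni, and J.~Vondr\'ak. Maximizing non-monotone submodular
functions. \emph{SIAM J. Comput.}, 40(4), 2011.

\bibitem{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58(301), 1963.

\bibitem{Hol82} B.~Holmstr\"om. Moral hazard in teams. \emph{Bell J. Econ.}, 13(2), 1982.

\bibitem{Mas99} E.~Maskin. Nash equilibrium and welfare optimality. \emph{Rev. Econ. Stud.},
66(1), 1999.

\bibitem{MO12} A.~Moitra and R.~O'Donnell. Pareto optimal solutions for smoothed analysts.
\emph{SIAM J. Comput.}, 41(5), 2012.

\bibitem{MVV87} K.~Mulmuley, U.~V.~Vazirani, and V.~V.~Vazirani. Matching is as easy as matrix
inversion. \emph{Combinatorica}, 7(1), 1987.

\bibitem{RT09} H.~R\"oglin and S.-H.~Teng. Smoothed analysis of multiobjective optimization. In
\emph{FOCS}, 2009.

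\bibitem{Sch00} A.~Schrijver. A combinatorial algorithm minimizing submodular functions in
strongly polynomial time. \emph{J. Combin. Theory Ser. B}, 80(2), 2000.

\bibitem{ST04} D.~A.~Spielman and S.-H.~Teng. Smoothed analysis of algorithms: Why the simplex
algorithm usually takes polynomial time. \emph{J. ACM}, 51(3), 2004.

\bibitem{Top79} D.~M.~Topkis. Equilibrium points in nonzero-sum $n$-person submodular games.
\emph{SIAM J. Control Optim.}, 17(6), 1979.

\end{thebibliography}
\end{document}
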